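\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Sufficiency Condition for Service Chain Forwarding and Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative edge computing, each node splits the packets of a service chain between its outgoing links and its own processor. Even with convex, continuously differentiable link and processor costs, the total cost is non-convex in the splitting fractions. For such costs, Zhang and Yeh showed that a strategy is globally optimal if every node uses only directions of least ``modified marginal'' cost. We give a short proof of their theorem under the same hypotheses. We keep the fractions fixed and let an additional signed flow be pushed in each direction. The cost is convex in these pushes, its gradient at zero is the vector of modified marginals, and a single push reproduces the flows of any competing strategy. The theorem is then the statement that a convex function lies above its tangent plane. The proof needs no recursion for the marginal costs, no network-wide cancellation and no path decomposition.
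\end{abstract}

\section{Introduction}

Many applications at the network edge are \emph{service chains}, in which data must pass through several tasks in a fixed order. In collaborative edge computing (CEC), these tasks may run on different devices of a multi-hop network. Congestion couples the decisions of the devices, so it is valuable to have a local test that certifies global optimality.

Tests of this kind go back to Gallager \cite[Thm.~3]{gallager}, who gave one for minimum-delay routing. Xi and Yeh \cite{xi} extended it to wireless networks with power control, and Zhang et al.\ \cite{zly} to one-step computation offloading. Zhang and Yeh \cite[Thm.~1]{zy} obtained the version for service chains, which is the subject of this paper.

The proof in \cite{zy} follows Gallager's and has five steps. It (i)~invokes a recursion for the marginal costs of the nodes; (ii)~deduces that each of them is the least modified marginal at its node; (iii)~weights the resulting inequalities by a competitor's flows, sums over the network, and cancels terms by flow conservation; (iv)~repeats the computation with equality for the given strategy and subtracts; and (v)~applies convexity. Phrasing this as complementary slackness with node potentials \cite{bertsekas} merges (iii) and (iv), but keeps the recursion and the cancellation. The shortest-path criterion of Bertsekas and Gallager \cite[Sec.~5.5]{bg} can replace the cancellation, but it needs (i), (ii) and a decomposition of the flows into paths. Hidden convexity arguments for Markov decision processes \cite[Sec.~4]{hidden} assume a bijection between strategies and flows, which fails here wherever the traffic is zero.

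This paper replaces steps (i)--(iv) by one change of variables. We describe a flow by how much it departs from the splitting rule of the given strategy. Our contributions are the following:
\begin{itemize}
\item We show that the modified marginals, obtained in \cite{zy} by deleting a factor from the Karush--Kuhn--Tucker (KKT) condition, form the gradient of a convex function.
\item We deduce the sufficiency theorem from the tangent inequality for this function. The only other tools are the chain rule and elementary linear algebra.
\item We recover the derivative formulas of \cite{zy} as by-products. They play no part in the proof of the theorem.
\end{itemize}

Several ingredients are borrowed. Viewing a service chain as routing in a layered graph is standard; see, e.g., \cite{layered}. Our change of variables is the ``fixed feedback plus free perturbation'' parametrization of predictive control \cite{rossiter}. The inequality \eqref{eq:key} that it yields is a convex-cost form of the performance difference lemma of Kakade and Langford \cite{kakade}, and can also be extracted from Gallager's computation. What we believe to be new is the use of this parametrization to prove the optimality condition.

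Section~\ref{sec:model} describes the model, and Section~\ref{sec:cond} states the theorem and explains the idea. The complete proof is Appendix~\ref{app:main}.

\section{Problem formulation}
\label{sec:model}

We use the model of \cite{zy}. The network is a finite directed graph $(\mathcal V,\mathcal E)$ serving a finite set $\mathcal A$ of applications. Application $a$ has an ordered set of tasks $\mathcal T_a$, a destination $d_a$, and an input rate $r_i(a)\ge0$ at each node $i$. A packet of $a$ that is at node $i$ and has completed $k$ tasks, $0\le k\le|\mathcal T_a|$, is in \emph{state} $s=(i,a,k)$. We put $r_s=r_i(a)$ if $k=0$, and $r_s=0$ otherwise.

The states $(d_a,a,|\mathcal T_a|)$ are \emph{exits}, where packets leave the network. Every other state $(i,a,k)$ has a transmission \emph{arc} to $(j,a,k)$ for each link $(i,j)\in\mathcal E$ and, if $k<|\mathcal T_a|$, a computation arc to $(i,a,k+1)$. Arc $e$ runs from state $e^-$ to state $e^+$. Table~\ref{tab} translates this notation into that of \cite{zy}. We write $\one_s$ and $\one_e$ for coordinate unit vectors.

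\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
\hline
Arc $e$ from $(i,a,k)$ & Transmission to $j$ & Computation at $i$\\
\hline
Head $e^+$ & $(j,a,k)$ & $(i,a,k+1)$\\
Fraction $\phi_e$ & $\phi_{ij}(a,k)$ & $\phi_{i0}(a,k)$\\
Flow $f_e$ & $f_{ij}(a,k)$ & $g_i(a,k)$\\
$\partial J/\partial f_e$ & $L_{(a,k)}D'_{ij}(F_{ij})$ & $w_i(a,k)C'_i(G_i)$\\
\hline
\end{tabular}
\smallskip
\caption{Major notation and its counterpart in \cite{zy}}
\label{tab}
\end{table}

A strategy $\bphi$ is \emph{feasible} if $\phi_e\ge0$ on every arc and $\sum_{e:\,e^-=s}\phi_e=1$ at every state $s$ that is not an exit. Its arc flows $f_e\ge0$ and its traffic $t_s\ge0$ satisfy
\begin{equation}
f_e=t_{e^-}\phi_e,\qquad t_s=r_s+\sum_{e:\,e^+=s}f_e .
\label{eq:flow}
\end{equation}
With packet sizes $L_{(a,k)}$ and computational weights $w_i(a,k)$, the loads on link $(i,j)$ and on processor $i$ are
\begin{equation*}
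F_{ij}=\sum_{a,k}L_{(a,k)}f_{ij}(a,k),\quad
G_i=\sum_{a,k}w_i(a,k)g_i(a,k).
\end{equation*}
The cost of a flow vector is
\begin{equation*}
J(\bff)=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}C_i(G_i),
\end{equation*}
and the problem is
\begin{equation}
\min_{\bphi\ \text{feasible}}\ D(\bphi)=J(\bff)\quad\text{subject to \eqref{eq:flow}.}
\label{eq:problem}
\end{equation}

Each $D_{ij}$ and $C_i$ is increasing, convex and continuously differentiable on an interval $[0,\mu)$, and is $+\infty$ from its capacity $\mu\le\infty$ onward. We continue it to negative loads along its tangent at $0$, which changes the cost of no strategy.\footnote{A cost given on a closed interval $[0,\mu]$ is continued along its tangents at both ends. This preserves all finite costs and only admits more competitors.} The loads are linear in $\bff$, so $J$ is convex on all real vectors $\bff$ and is differentiable wherever it is finite.

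\section{Optimality Conditions}
\label{sec:cond}

Fix a feasible strategy $\bphi$. The \emph{marginal cost} $\partial D/\partial t_s$ is the derivative of the cost with respect to extra traffic at $s$: replace $r_s$ by $r_s+\epsilon$ in \eqref{eq:flow}, keep $\bphi$ fixed, and differentiate at $\epsilon=0$. The \emph{modified marginal} of arc $e$ is
\begin{equation}
\delta_e=\frac{\partial J}{\partial f_e}+\frac{\partial D}{\partial t_{e^+}},
\label{eq:delta}
\end{equation}
evaluated at $\bphi$. By Table~\ref{tab}, this is the $\delta_{ij}(a,k)$ of \cite{zy}.

Here, as in \cite{zy}, a condition on the marginal costs presupposes that they exist. That is, $D(\bphi)$ is finite and \eqref{eq:flow} remains solvable after a small injection at any state. This holds for every loop-free strategy of finite cost, but we do not assume that any strategy is loop-free.

\begin{theo}[Sufficiency condition \cite{zy}]
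\label{thm}
Let $\bphi$ be a feasible strategy whose marginal costs exist. Suppose that
\begin{equation}
\delta_e=\min_{b:\,b^-=e^-}\delta_b\quad\text{for every arc $e$ with }\phi_e>0 .
\label{eq:cond}
\end{equation}
Then $\bphi$ is a global minimizer of \eqref{eq:problem}.
\end{theo}

The statement in \cite{zy} also asks that $\delta_e$ be at least this minimum when $\phi_e=0$, which is automatic.

Theorem~\ref{thm} is proved in Appendix~\ref{app:main}. The idea is to read \eqref{eq:delta} literally: $\delta_e$ is the cost of pushing one extra packet across $e$ and then leaving it to $\bphi$. Since $\bphi$ is held fixed, the network responds linearly to such pushes, and the cost is convex in them. Any other feasible strategy $\bphi^\dagger$, with traffic $\bt^\dagger$, amounts to $\bphi$ together with a push of $t^\dagger_{e^-}(\phi^\dagger_e-\phi_e)$ across each arc $e$. The tangent inequality therefore gives
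\begin{equation}
D(\bphi^\dagger)-D(\bphi)\ \ge\ \sum_s t^\dagger_s\sum_{e:\,e^-=s}(\phi^\dagger_e-\phi_e)\,\delta_e ,
\label{eq:key}
\end{equation}
and \eqref{eq:cond} makes every inner sum nonnegative.

The same viewpoint gives the derivative formulas from which the analysis in \cite{zy} starts. The proof is in Appendix~\ref{app:der}.

\begin{prop}
\label{prop}
For any feasible $\bphi$ whose marginal costs exist,
\begin{equation}
\frac{\partial D}{\partial t_s}=\sum_{e:\,e^-=s}\phi_e\delta_e,
\qquad
\frac{\partial D}{\partial\phi_e}=t_{e^-}\delta_e .
\label{eq:der}
\end{equation}
With \eqref{eq:delta} substituted, the first set of equations has the marginal costs as its only solution.
\end{prop}

Thus the numbers that the nodes compute recursively in \cite{zy} are exactly those in Theorem~\ref{thm}. The proposition also shows why the KKT condition falls short. By \eqref{eq:der}, the derivative of $D$ at $\bphi$ in the direction $\bphi^\dagger-\bphi$ is the right side of \eqref{eq:key} with $t_s$ in place of $t_s^\dagger$. The KKT condition thus controls the inner sums only at the states that $\bphi$ visits, whereas \eqref{eq:key} involves the states that the competitor visits.

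\section{Conclusion}

The modified marginals of a service chain network are the gradient of its cost with respect to flows pushed on top of a fixed strategy. For convex, continuously differentiable link and processor costs, this makes the sufficiency theorem of \cite{zy} an instance of the tangent inequality. The argument uses neither the monotonicity of the costs nor their separation into link and processor terms. We have not revisited the convergence of the distributed algorithm in \cite{zy}.

\appendices

\section{Proof of Theorem \ref{thm}}
\label{app:main}

Eliminating $\bff$ turns \eqref{eq:flow} into a square linear system $M\bt=\br$, where $M$ depends only on $\bphi$. Since the marginal costs exist, the range of $M$ contains both $\br$ and $\br+\epsilon\one_s$ for every $s$ and small $\epsilon>0$. Hence $M$ is invertible.

For any real vector $\bu$ indexed by the arcs, consider
\begin{equation}
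f_e=t_{e^-}\phi_e+u_e,\qquad t_s=r_s+\sum_{e:\,e^+=s}f_e ,
\label{eq:push}
\end{equation}
without sign constraints. Eliminating $\bff$ now gives
\begin{equation}
M\bt=\br+\sum\nolimits_e u_e\one_{e^+},
\label{eq:M}
\end{equation}
so \eqref{eq:push} has a unique solution, and it is affine in $\bu$. Therefore
\begin{equation*}
H(\bu)=J(\bff(\bu))
\end{equation*}
is convex, and is differentiable at $\mathbf 0$, where it equals $D(\bphi)$.

Take $\bu=\epsilon\one_e$. By \eqref{eq:M}, the traffic is that of $\bphi$ with $\epsilon$ injected at $e^+$. By \eqref{eq:push}, the flow is that of $\bphi$ with the same injection, plus $\epsilon\one_e$. The chain rule gives
\begin{equation*}
\frac{\partial H}{\partial u_e}(\mathbf 0)=\frac{\partial D}{\partial t_{e^+}}+\frac{\partial J}{\partial f_e}=\delta_e .
\end{equation*}

Now let $\bphi^\dagger$ be any feasible strategy, with traffic $\bt^\dagger\ge0$ and flows $\bff^\dagger$, and put $u_e=t^\dagger_{e^-}(\phi^\dagger_e-\phi_e)$. Then $f^\dagger_e=t^\dagger_{e^-}\phi_e+u_e$, so $(\bt^\dagger,\bff^\dagger)$ is the solution of \eqref{eq:push}, and $H(\bu)=D(\bphi^\dagger)$. By convexity,
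\begin{align*}
D(\bphi^\dagger)-D(\bphi)&=H(\bu)-H(\mathbf 0)\ \ge\ \nabla H(\mathbf 0)\cdot\bu\\
&=\sum_s t^\dagger_s\Big(\sum_{e:\,e^-=s}\phi^\dagger_e\delta_e-\sum_{e:\,e^-=s}\phi_e\delta_e\Big).
\end{align*}
At an exit, both inner sums are empty. At any other state, the first is an average of the outgoing $\delta_e$, and by \eqref{eq:cond} the second is their minimum. Hence $D(\bphi^\dagger)\ge D(\bphi)$. \qed

\section{Proof of Proposition \ref{prop}}
\label{app:der}

The construction of $H$ and the computation of its gradient did not use \eqref{eq:cond}, so both apply here.

Let $(\bt,\bff)$ solve \eqref{eq:flow} with $\epsilon$ injected at $s$. Then $(\bt-\epsilon\one_s,\bff)$ solves \eqref{eq:push} with $\bu=\epsilon\sum_{e:\,e^-=s}\phi_e\one_e$. Differentiating $H(\bu)$ at $\epsilon=0$ gives the first formula in \eqref{eq:der}. As a linear system for the marginal costs, that formula has the invertible matrix $M^{\mathsf T}$, so its solution is unique.

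Next, raise $\phi_e$ by $\epsilon$. For small $\epsilon$ the system \eqref{eq:flow} remains invertible, and its traffic $\bt^\epsilon$ is continuous in $\epsilon$. Its solution also solves \eqref{eq:push}, for the original $\bphi$, with $\bu=\epsilon\,t^\epsilon_{e^-}\one_e$. The cost therefore changes by $\epsilon\,t_{e^-}\delta_e+o(\epsilon)$, which is the second formula. \qed

\end{document}
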